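# Nearly tight bounds on the number of updates in event-triggered MPC with Gaussian processes under small uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many updates event-triggered model predictive control (MPC) needs in order to reach a terminal set, in the Gaussian process setting of Onoue, Hashimoto and Wachi. Let $n\ge2$ be the state dimension, $\bar H$ the initial horizon, and $L\ge1$ a Lipschitz constant of the dynamics in a weighted maximum norm. Let $\epsilon$ be the ratio of a uniform one-step uncertainty bound to the margin around the terminal set. If $\epsilon L^{\bar H-1}\le1/160$, we give a controller that arrives within $3\bar H/2+1$ steps using logarithmically many updates. We also prove a lower bound for all deterministic event-triggered controllers that meet a deadline. Under the same condition and for fixed $n$, the optimal worst-case number of updates is asymptotic to $\frac{n-1}{n}\log\bar H/\log(1/\epsilon)$ as $\epsilon\to0$ and this quantity tends to infinity. Triggers that are symmetric in the prediction error lose exactly the factor $n/(n-1)$ in this limit. Finally, we give examples with $\epsilon L^{\bar H-1}\ge3$ in which no controller succeeds. They contradict the recursive feasibility claim of the original scheme for every $n\ge2$.

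## I. Introduction

An event-triggered model predictive controller solves an optimal control problem (OCP), applies the resulting inputs in open loop, and computes new inputs when a trigger asks for them. The usual trigger fires when the measured state is too far from its prediction. Each update costs a transmission and an optimization, so the number of updates is a basic measure of such a scheme.

Onoue, Hashimoto and Wachi [1] developed this approach for unknown dynamics learned by Gaussian process (GP) regression. They surround the terminal set by a larger set from which it can be reached in one step, and they shorten the horizon after each event, following [2]. Their convergence analysis allows up to $\bar H$ updates and $2\bar H-1$ time steps, where $\bar H$ is the initial horizon. It leaves open how many updates are necessary.

In this paper we answer that question for small uncertainty. Let $\epsilon$ be the one-step uncertainty divided by the margin between the two sets, and let $L$ be a Lipschitz constant. The optimal controller reverses the usual triggering logic. It appends to the OCP solution an open-loop *sweep* that brings every possible state close to the terminal set at some moment. It triggers when the true state is close, whatever the prediction error may be.

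Our contributions, all for state dimension $n\ge2$ and a fixed dataset, are the following.

1. If $\epsilon L^{\bar H-1}\le1/160$, then after at most one preliminary update, each update divides the horizon by a factor of order $\epsilon^{-n/(n-1)}$. The terminal set is reached within $3\bar H/2+1$ steps (Theorem 1).
2. For small $\epsilon$ and any prescribed deadline, no deterministic controller improves this factor by more than a universal constant in the worst case, even with an exact GP model. Triggers that are symmetric in the prediction error achieve only a factor of order $1/\epsilon$. The horizon rule of [1] needs order $\epsilon\bar H$ updates with any trigger (Theorem 2).
3. The condition in 1) is sharp up to its constant. For each $L>1$ and all small $\epsilon$ with $\epsilon L^{\bar H-1}\ge3$, there are instances that defeat every controller (Theorem 3). Some of them satisfy all three standing assumptions of [1].

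*Related works*: In pursuit games with simple motion, it is known that geometrically spaced observations suffice for capture [3], [4], [5]. This is the idea behind our logarithmic dependence on the horizon. The closest work on the gain from a single observation is [6], where a planar pursuer moves along a straight line between observations. We allow arbitrary input sequences, which changes the gain from $1/\epsilon$ to $\epsilon^{-n/(n-1)}$.

Sweeping for an unseen evader is also a classical idea, as is the use of isoperimetry to show that sweeping fails. See [7] for the plane and [8] for grids. Our Lemma 4 adapts that isoperimetric argument. The sweeps in [7] use the geometry of planar motion. Ours is recursive and needs only a Lipschitz bound, an approximate model and the terminal controller.

Event-triggered and time-triggered sampling have been compared for stochastic costs [9] and for the $\ell_2$ gain [10]. Those results concern long-run rates, whereas we count the updates of a reaching task. Kernel conditions for nonexpansive models appear in [11], and Lemma 1 is a componentwise variant. We are not aware of an earlier result that identifies the exponent $n/(n-1)$ for event-triggered control. All references to numbered statements in [1] concern its three-author arXiv version.

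*Notation*: For a weight vector $v\in\mathbb R^n_{>0}$, let $\|x\|=\max_i|x_i|/v_i$ and $\mathcal B(r)=\{x:\|x\|\le r\}$. We write $|x|_Q=\sqrt{x^\top Qx}$, $\oplus$ for the Minkowski sum, and $\mathbf 1$ for the all-ones vector.

## II. Preliminaries

### A. Gaussian process regression

For $i=1,\dots,n$ and $z=(x,u)\in\mathbb R^n\times\mathbb R^{n_u}$, consider the kernels

$$\mathsf k_i(z,z')=\alpha_i^2\exp\big(-\tfrac12|z-z'|^2_{\Lambda_i^{-1}}\big),\qquad\Lambda_i=\mathrm{diag}(\lambda_{i,1},\dots,\lambda_{i,n+n_u}).$$

Let $\Lambda_{x,i}$ be the leading $n\times n$ block of $\Lambda_i$. The kernel metric $d_i$ on states is given by

$$d_i(x,x')^2=2\alpha_i^2\Big(1-\exp\big(-\tfrac12|x-x'|^2_{\Lambda_{x,i}^{-1}}\big)\Big).$$

Suppose that $f_i$ has norm $\|f_i\|_{\mathsf k_i}\le b_i$ in the reproducing kernel Hilbert space (RKHS) of $\mathsf k_i$. Let $Y_i\in\mathbb R^N$ hold its values at $N$ training inputs, each with an error of at most $\sigma_i>0$. With Gram matrix $\mathbf K_i$ and kernel vector $\mathbf k_i(z)$, the posterior mean and variance are

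$$\hat f_i(z)=\mathbf k_i(z)^\top(\mathbf K_i+\sigma_i^2I)^{-1}Y_i,\qquad\varsigma_i^2(z)=\alpha_i^2-\mathbf k_i(z)^\top(\mathbf K_i+\sigma_i^2I)^{-1}\mathbf k_i(z).$$

The deterministic bound of [12], restated in [1, Lemma 1], is

$$|f_i(z)-\hat f_i(z)|\le\beta_i\varsigma_i(z),\qquad\beta_i^2=b_i^2-Y_i^\top(\mathbf K_i+\sigma_i^2I)^{-1}Y_i+N.\tag{1}$$

Let $\mathcal F(z)$ be the box with center $\hat f(z)$ and half-widths $\beta_i\varsigma_i(z)$. Let $\delta_N(z)$ be the vector with entries $\delta_{N,i}(z)=\beta_i\varsigma_i(z)+\sigma_i$.

### B. Brunn–Minkowski inequality

Normalize Lebesgue measure so that $\mathrm{vol}\,\mathcal B(r)=r^n$. For every nonempty compact set $\mathcal A$, the Brunn–Minkowski inequality [13] gives

$$\mathrm{vol}(\mathcal A\oplus\mathcal B(r))^{1/n}\ge\mathrm{vol}(\mathcal A)^{1/n}+r.\tag{2}$$

## III. Problem formulation

### A. System description

Throughout, $n\ge2$. The system is

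$$x(t+1)=f(x(t),u(t))+w(t),\qquad u(t)\in\mathcal U,\quad w(t)\in\mathcal W=\textstyle\prod_i[-\sigma_i,\sigma_i],$$

where $\mathcal U$ is compact. A *predicted trajectory* follows $y(t+1)=\hat f(y(t),u(t))$. The OCP with horizon $H$ minimizes a cost over $H$ inputs in $\mathcal U$, subject to the predicted trajectory from the current state ending in $\mathcal X_f$. Any feasible solution will serve our purposes.

The standing assumptions of [1] are as follows.

**Assumption 1.** $\|f_i\|_{\mathsf k_i}\le b_i$ for all $i$.

**Assumption 2.** There are a set $\mathcal X_S$, a controller $C:\mathcal X_S\to\mathcal U$, and numbers $\gamma_i$ with $\sup_{x\in\mathbb R^n,u\in\mathcal U}d_i(0,\delta_N(x,u))\le\gamma_i<\sqrt2\alpha_i$ such that:

1. if $q\in\mathcal X_f$ and $d_i(q,p)\le\gamma_i$ for some $i$, then $p\in\mathcal X_S$;
2. $\mathcal F(p,C(p))\oplus\mathcal W\subseteq\mathcal X_f$ for all $p\in\mathcal X_S$.

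**Assumption 3.** For all $i$, we have $\delta_{N,i}<\sqrt2\alpha_ib_i$ on $\mathbb R^n\times\mathcal U$, and $b_i\le\min_j\sqrt{\lambda_{j,i}}/\alpha_j$.

Our controller does not need Assumption 3. We use it only to show that our examples lie in the class considered in [1].

**Definition 1.** An *$(\epsilon,L,\bar H)$-instance*, with $L\ge1$, is a system and dataset satisfying Assumptions 1 and 2, together with an initial state at which the OCP with horizon $\bar H$ is feasible. It comes with known weights $v$ and known numbers $\gamma>0$ and $\delta=\epsilon\gamma$ such that

$$\|\delta_N(x,u)\|\le\delta,\qquad\mathcal X_f\oplus\mathcal B(\gamma)\subseteq\mathcal X_S,\qquad\|f(x,u)-f(x',u)\|\le L\|x-x'\|\tag{3}$$

for all $x,x'\in\mathbb R^n$ and $u\in\mathcal U$.

Such constants always exist. The function $\delta_N$ is bounded, and Assumption 2 provides some $\gamma>0$. If no better Lipschitz constant is known, one can be read from the hyperparameters.

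**Lemma 1.** Let $\rho$ be the spectral radius of the positive $n\times n$ matrix $M_{ij}=\alpha_i^2b_i^2/\lambda_{i,j}$, and let $(v_1^2,\dots,v_n^2)$ be a positive eigenvector for $\rho$. Under Assumption 1, the last inequality in (3) holds with these weights and $L=\max\{1,\sqrt\rho\}$.

The proof is in Appendix A.

### B. Goal of this paper

**Definition 2.** An *event-triggered controller* acts at update times $0=t_0<t_1<\cdots$. At $t_k$ it selects a *plan* and a *trigger*. The plan is a finite input sequence, applied until $t_{k+1}$. The trigger is a causal rule that observes the states and selects $t_{k+1}$, at the latest when the plan ends. Both are deterministic and may depend on the whole past. We denote by $K$ the number of plans started before the state first lies in $\mathcal X_S$.

Given the plan, a trigger can be written as a function of the prediction errors $e_j=x(t_k+j)-\hat x(j|t_k)$, where $\hat x(\cdot|t_k)$ is the predicted trajectory from $x(t_k)$. We call it *symmetric* if the sequences $(e_j)$ and $(-e_j)$ produce the same $t_{k+1}$. Time-triggered rules, self-triggered rules, and thresholds on any norm or kernel metric of the error are all symmetric.

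The scheme of [1] uses a symmetric trigger and plans of lengths

$$H_0=\bar H,\qquad H_{k+1}=H_k-(t_{k+1}-t_k)+1.\tag{4}$$

Our goal is to minimize the worst-case value of $K$. As in [1], steps taken by the terminal controller $C$ are not counted.

## IV. Event-triggered MPC strategy

### A. Prediction errors and feasible sets

Put $s=\gamma/2$, so that $\delta=2\epsilon s$. For integers $m\ge0$, define

$$\mathcal X_m=\mathcal X_f\oplus\mathcal B(ms).$$

Thus $\mathcal X_0=\mathcal X_f$ and $\mathcal X_1\subseteq\mathcal X_S$.

By (1) and (3), we have $\|f(x,u)+w-\hat f(y,u)\|\le L\|x-y\|+\delta$ for all $w\in\mathcal W$. Likewise, $\|\hat f(y,u)-\hat f(y',u)\|\le L\|y-y'\|+2\delta$. Hence an actual trajectory $x$ and predicted trajectories $y,y'$ with common inputs satisfy

$$\|x(t)-y(t)\|\le L^t\|x(0)-y(0)\|+\delta\sum_{j=0}^{t-1}L^j\le L^t\big(\|x(0)-y(0)\|+\delta t\big),\tag{5}$$

$$\|y(t)-y'(t)\|\le L^t\big(\|y(0)-y'(0)\|+2\delta t\big).\tag{6}$$

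The terminal controller can steer predicted states that lie well outside $\mathcal X_S$.

**Lemma 2.** Let $\epsilon\le1/4$, $m\ge1$ and $(L-1)m\le1/2$. From every $y\in\mathcal X_m$, there are $m$ inputs whose predicted trajectory ends in $\mathcal X_f$.

The proof is in Appendix B. Each input is obtained by finding a nearby point of $\mathcal X_f$ and evaluating $C$ once.

### B. Sweeping the uncertainty set

After an OCP solution has been applied, the predicted state lies in $\mathcal X_f$ and the actual state lies in a box around it. We now construct one input sequence that brings every point of this box near $\mathcal X_f$ at some time.

**Proposition 1.** Let $m\ge1$ and $\ell\ge0$ be integers. If $\ell\ge1$, assume that

$$160\,\epsilon\,2^{(n-1)\ell}\le1,\qquad(L-1)\,5m2^{n\ell}\le\tfrac18.\tag{7}$$

For every $c\in\mathcal X_f$, there is an input sequence $\mathsf{Sweep}_\ell(c,m)$ under which every actual trajectory starting in $c+\mathcal B(2^{\ell-1}ms)$ visits $\mathcal X_m$. Its length is at most $5m2^{n\ell}$, and it is empty if $\ell=0$.

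*Proof.* Set $T_0=0$ and $R_0=ms$. For $1\le j\le\ell$, set

$$T_j=2^nT_{j-1}+(2^n+1)2^jm,\qquad R_j=2\big(L^{-T_j}R_{j-1}-\delta T_j\big).\tag{8}$$

Since $n\ge2$,

$$\frac{T_j}{2^{nj}}=m(2^n+1)\sum_{i=1}^j2^{-(n-1)i}\le m\,\frac{2^n+1}{2^{n-1}-1}\le5m.$$

The ratios $r_j=R_j/(2^jms)$ satisfy $r_0=1$ and $r_j=L^{-T_j}r_{j-1}-4\epsilon T_j/(2^jm)$. In particular, $r_j\le1$. Using $1-L^{-T}\le(L-1)T$ and (7), we obtain for $1\le j\le\ell$

$$r_j\ge1-(L-1)\sum_{i=1}^\ell T_i-20\epsilon\sum_{i=1}^\ell2^{(n-1)i}\ge1-\frac43\cdot\frac18-\frac{40}{160}>\frac12.$$

Therefore

$$2^{j-1}ms\le R_j\le2^jms\qquad(0\le j\le\ell).\tag{9}$$

By induction on $j$, we construct for each $c\in\mathcal X_f$ a sequence $\mathsf{Sweep}_j(c,m)$ of length $T_j$ with two properties:

- (P1) The predicted trajectory from $c$ ends in $\mathcal X_f$.
- (P2) Every actual trajectory from $c+\mathcal B(R_j)$ visits $\mathcal X_m$ at some time in $[0,T_j]$.

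For $j=0$, the empty sequence works.

For $j\ge1$, split $c+\mathcal B(R_j)$ into $2^n$ boxes of radius $R_j/2$, with centers $c_1,\dots,c_{2^n}$. Put $c_0=c$. We call the predicted trajectory from $c_a$, under all inputs applied so far, *marker $a$*.

Initially any two markers are within $R_j$ of each other. By (6), (8) and (9), until time $T_j$ they remain within

$$L^{T_j}(R_j+2\delta T_j)=2R_{j-1}\le2^jms.$$

Consequently, whenever one marker is in $\mathcal X_f$, any other can be steered into $\mathcal X_f$ in $2^jm$ steps. Here we use Lemma 2, whose hypotheses follow from (7).

Marker $0$ starts in $\mathcal X_f$. For $a=1,\dots,2^n$ in turn, steer marker $a$ into $\mathcal X_f$ and then apply $\mathsf{Sweep}_{j-1}$ at its current position. By (P1) at level $j-1$, marker $a$ is in $\mathcal X_f$ afterwards, so the procedure can continue. Finally, steer marker $0$ into $\mathcal X_f$. The total length is $2^n(2^jm+T_{j-1})+2^jm=T_j$, and (P1) holds.

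An actual trajectory from $c+\mathcal B(R_j)$ starts within $R_j/2$ of some marker $a\ge1$. By (5), until time $T_j$ it stays within

$$L^{T_j}(R_j/2+\delta T_j)=R_{j-1}$$

of that same marker. This holds in particular when the sweep at marker $a$ begins. By (P2) at level $j-1$, the trajectory visits $\mathcal X_m$ during that sweep. This proves (P2), and (9) completes the proof. ∎

### C. Proposed algorithm

For $\epsilon\le1/160$, let $P\in\{1,2,4,\dots\}$ be the largest power of two with $160\epsilon P^{n-1}\le1$. Put $G=\lfloor P/(6\epsilon)\rfloor$. We have $P>\epsilon^{-1/(n-1)}/320$, and $\lfloor y\rfloor\ge26y/27$ for $y\ge26$. Hence

$$G\ge\max\big\{26,\ \epsilon^{-n/(n-1)}/2000\big\}.\tag{10}$$

**Algorithm 1: Event-triggered MPC with sweeps.**

1. Set $H=\bar H$. If $(L-1)\bar H>1/3$, solve the OCP, apply all $\bar H$ inputs, and set $H=\lceil L/(80(L-1))\rceil$.
2. While $H\ge2$, do the following.
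   - Set $m=\lceil H/G\rceil$. Let $\ell\ge0$ be the least integer with $2^\ell m\ge6\epsilon H$.
   - If the state is not in $\mathcal X_m$, solve the OCP with horizon $H$ and let $c$ be its predicted terminal state. Apply its solution followed by $\mathsf{Sweep}_\ell(c,m)$, and trigger as soon as the state is in $\mathcal X_m$.
   - Set $H=m$.
3. Switch to the controller $C$.

The *self-triggered variant* replaces $G$ by $G_0=\lfloor1/(6\epsilon)\rfloor$ and applies each OCP solution to its end. It always has $\ell=0$, so it never sweeps.

## V. Analysis

**Theorem 1.** Consider an $(\epsilon,L,\bar H)$-instance with $\bar H\ge2$ and $\epsilon L^{\bar H-1}\le1/160$. For every disturbance sequence, Algorithm 1 has the following properties.

1. Every OCP that it encounters is feasible.
2. It starts at most $1+\lceil\log\bar H/\log G\rceil$ plans, with one OCP per plan. The first term can be dropped if $(L-1)\bar H\le1/3$.
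3. It switches to $C$ at a state in $\mathcal X_S$ by time $3\bar H/2$. The state lies in $\mathcal X_f$ at all later times.

The same holds for the self-triggered variant, with $G_0$ in place of $G$.

*Proof.* Suppose that a pass through step 2 begins with $(L-1)H\le1/3$ and with the OCP of horizon $H$ feasible. By (5), the prediction error after the $H$ inputs of its solution is at most

$$e^{1/3}\delta H\le3\epsilon sH\le2^{\ell-1}ms.\tag{11}$$

Since $Pm\ge PH/G\ge6\epsilon H$, we have $2^\ell\le P$. This gives the first condition in (7). If $\ell\ge1$, its minimality gives $2^\ell m<12\epsilon H$, and therefore

$$5m2^{n\ell}\le5\cdot12\epsilon H\cdot\frac1{160\epsilon}=\frac38H.$$

This gives the second condition in (7).

By (11) and Proposition 1, the state enters $\mathcal X_m$ within $11H/8$ steps. Since $m\le H$, Lemma 2 shows that the hypotheses on the pass hold again with $m$ in place of $H$. They also do so if the state was already in $\mathcal X_m$. In the self-triggered variant, (11) with $\ell=0$ shows directly that the plan ends in $\mathcal X_m$.

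Suppose that step 2 starts with horizon $H'$. The successive horizons are $\lceil H'/G^k\rceil$, so there are $\lceil\log H'/\log G\rceil$ passes. Since $\lceil y\rceil\le2y$ for $y>1$, and since $G,G_0\ge26$, their total duration is at most

$$\frac{11}8H'\Big(1+\frac2{25}\Big)<\frac32H'.$$

The last pass ends in $\mathcal X_1\subseteq\mathcal X_S$, and Assumption 2 then keeps the state in $\mathcal X_f$. This proves the theorem when $(L-1)\bar H\le1/3$.

Otherwise, step 1 uses one plan. By (5), its final prediction error is at most

$$\frac{\delta L^{\bar H}}{L-1}\le\frac{sL}{80(L-1)}.$$

The state is then in $\mathcal X_{H'}$, where $H'=\lceil L/(80(L-1))\rceil$. If $H'=1$, we are done. If $H'\ge2$, then $L<80/79$, and

$$H'\le\frac L{40(L-1)}<\frac1{39(L-1)}<\frac{\bar H}{13}.$$

Lemma 2 gives feasibility, so the analysis of step 2 applies. The total duration is at most $\bar H+3\bar H/26<3\bar H/2$. ∎

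## VI. Lower bounds

### A. Datasets with an exact GP model

Assumptions 2 and 3 restrict the uncertainty on the whole state space. To meet them, we construct datasets for which the error bound (1) vanishes.

Fix $\alpha_i,b_i,\Lambda_i,\sigma_i$, and vectors $g_i$ with $g_i^\top\Lambda_ig_i=\alpha_i^2b_i^2$. For $\tau>0$, define

$$F_i^\tau(\zeta)=\alpha_ib_i\,\frac{\sinh\big(\tau g_i^\top\zeta/(\alpha_ib_i)\big)}{\sqrt{\sinh(\tau^2)}}\,\exp\big(-\tfrac12|\zeta|^2_{\Lambda_i^{-1}}\big).\tag{12}$$

Let $F_i^0(\zeta)=g_i^\top\zeta\,\exp(-\frac12|\zeta|^2_{\Lambda_i^{-1}})$ be the limit as $\tau\to0$.

The *kernels at scale $\kappa$* are those with hyperparameters $(\kappa\alpha_i,\kappa^2\Lambda_i)$. Rescaling changes neither the matrix $M$ nor the second condition of Assumption 3.

**Lemma 3.** For all large $\kappa$, there are $\tau_i>0$ such that $f_i(z)=\kappa F_i^{\tau_i}(z/\kappa)$ has RKHS norm $b_i$ at scale $\kappa$. There is also a dataset of $4n$ one-step samples, with noise in $\mathcal W$, for which $\hat f=f$ and all $\beta_i=0$. As $\kappa\to\infty$:

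1. $\tau_i\to0$, and the training inputs converge to the points $\pm\sigma_i\Lambda_ig_i/(4\alpha_i^2)$;
2. $f_i(z)\to g_i^\top z$ uniformly on bounded sets;
3. $\nabla F_i^{\tau_i}\to\nabla F_i^0$ uniformly on the whole space.

The proof is in Appendix C. The samples come from separate experiments. The iterative algorithm of [1] likewise pools data from separate runs, and (1) does not require consecutive samples.

### B. Disturbances that defeat every plan

**Lemma 4.** Let $0<\nu\le1/2$ and $D\ge4$. Let $p_0,\dots,p_J\in\mathbb R^n$ satisfy $\|p_0\|\ge D$ and $\|p_{j+1}-p_j\|\le3/2$. Then there are $e_0=0,e_1,\dots,e_J$ with $\|e_{j+1}-e_j\|\le\nu$ such that, for all $j$,

$$\min_\pm\|p_j\pm e_j\|\ge\frac{\nu^{n/(n-1)}D}{128},\qquad\max_\pm\|p_j\pm e_j\|\ge\frac{\nu D}{32}.$$

The proof is in Appendix D. The first bound holds along the entire trajectory, so no choice of triggering time avoids it. The second applies when the trigger cannot distinguish the two signs.

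### C. Number of updates

**Theorem 2.** Let $0<\epsilon\le\min\{1/160,1/\sqrt{2n}\}$, let $\bar H\ge2$, and let $\bar T\ge1$ be any deadline. There is an $(\epsilon,1,\bar H)$-instance that satisfies Assumption 3, has $\hat f=f$, and has the following property. Suppose that an event-triggered controller enters $\mathcal X_S$ by time $\bar T$ for all disturbances. Then its worst-case number of plans satisfies

$$K\ge\frac{\log\bar H}{\log\big(512\,\epsilon^{-n/(n-1)}\big)}.\tag{13}$$

If its triggers are symmetric, then in the worst case

$$K\ge\frac{\log\bar H}{\log(64/\epsilon)}-1.\tag{14}$$

If its plan lengths follow (4), then in the worst case

$$K\ge\epsilon(\bar H-1)/2.\tag{15}$$

*Proof.* **The instance.** Take $v=\mathbf 1$, $n_u=n$, and

$$\gamma=\frac1{1+2\epsilon},\qquad\delta=\epsilon\gamma,\qquad\mathcal W=\mathcal B(\delta),\qquad\mathcal X_f=\mathcal B(2\delta),\qquad\mathcal X_S=\mathcal B(1).\tag{16}$$

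Then $\mathcal X_f\oplus\mathcal B(\gamma)=\mathcal X_S$. Let $\mathcal U=\mathcal B(1)$, $C(p)=-p$ and $x(0)=\bar H\mathbf 1$.

Put $\eta=\epsilon/(8\bar H)$, and choose $a\in(0,1)$ with $(1-a)(\bar H+2\bar T)\le\eta/2$. Set $\alpha_i=b_i=1$, and for $1\le j\le n$ set

$$\lambda_{i,i}=1,\qquad\lambda_{i,j}=n-1\ \ (j\ne i),\qquad\lambda_{i,n+j}=1-a^2.$$

Let $g_i^\top$ be the $i$-th row of $[\,aI\ \ I\,]$. Then $g_i^\top\Lambda_ig_i=1$, so Lemma 3 applies. For large $\kappa$, the training inputs are admissible, Assumptions 1 and 3 hold, $\delta_N\equiv\delta\mathbf 1$, and

$$\|f(x,u)-x-u\|\le\eta\qquad\text{for }\|x\|\le\bar H+2\bar T,\ u\in\mathcal U.\tag{17}$$

By (17), the constant input $-\mathbf 1$ gives a predicted state of norm at most $\bar H\eta\le2\delta$ at time $\bar H$. Thus the initial OCP is feasible. Part 2 of Assumption 2 follows from (17) and $\eta\le\delta$.

For part 1, take $\gamma_i=d_i(0,\delta\mathbf 1)$. The inequality $d_i(0,y)\le\gamma_i$ means

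$$y_i^2+\frac1{n-1}\sum_{j\ne i}y_j^2\le2\delta^2.$$

It implies $\|y\|\le\delta\sqrt{2(n-1)}\le\gamma$, as required.

It remains to check that $L=1$ is valid. For $\xi\in\mathbb R^n$, put $h=|\xi_i|$ and $q=(\sum_{j\ne i}\xi_j^2/(n-1))^{1/2}$. Differentiation and two applications of Cauchy–Schwarz give

$$\begin{aligned}\sum_{j=1}^n|\partial_{\xi_j}F_i^0(\xi,0)|&\le a\,e^{-(h^2+q^2)/2}\big(|1-h^2|+hq\big)\\&\le a\,e^{-(h^2+q^2)/2}\sqrt{(1-h^2+h^4)(1+q^2)}\ \le\ a.\end{aligned}$$

The last step uses $e^y-(1-y+y^2)\ge y(2-y/2+y^2/6)\ge0$ for $y\ge0$.

Now $\nabla_xf_i(x,u)=\nabla_\xi F_i^{\tau_i}(x/\kappa,u/\kappa)$, and $u/\kappa\to0$ uniformly on $\mathcal U$. We apply Lemma 3 and the uniform continuity of $\nabla F_i^0$. Since $a<1$, all absolute row sums of $\partial f/\partial x$ are at most $1$ on $\mathbb R^n\times\mathcal U$ for large $\kappa$. Hence (3) holds with $L=1$.

**One update.** By (17), actual states move by at most $2$ per step until time $\bar T$, and predicted states move by at most $3/2$. Inductively, they remain in the region where (17) holds.

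Consider an update at $t_k<\bar T$ with $\|x(t_k)\|\ge D\ge4$. Let $p_j$ be the predicted trajectory under the plan $(u_j)$, truncated at time $\bar T$. Take $(e_j)$ from Lemma 4 with $\nu=\epsilon/2$.

For either sign, $p_j\pm e_j$ is an actual trajectory. Indeed, the required disturbance is

$$w_j=\pm e_{j+1}+f(p_j,u_j)-f(p_j\pm e_j,u_j),$$

and (17) gives $\|w_j\|\le\nu+2\eta\le\delta$.

Put $G_1=512\epsilon^{-n/(n-1)}$ and $G_2=64/\epsilon$. Both trajectories have norm at least $D/G_1$ at all times. If $D>G_1$, neither enters $\mathcal X_S$. The controller must then start another plan before the deadline, from a state of norm at least $D/G_1$.

A symmetric trigger selects the same update time on both trajectories. We choose the sign that gives the larger norm at that time. The next plan then starts from a state of norm at least $D/G_2$.

**Counting.** We start from $D=\bar H$ and repeat this construction as long as $D>G_1$. In general, this forces $\bar H/G_1^{K-1}\le G_1$, which is (13). For symmetric triggers, it forces $\bar H/G_2^{K-1}\le G_1\le G_2^2$, which is (14).

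Under (4), we have $t_k+H_k=\bar H+k$. The entry time $t^*$ therefore satisfies $t^*\le\bar H+K-1$. With $w\equiv\delta\mathbf 1$, the first state coordinate decreases by at most $1+\eta-\delta\le1-\epsilon/2$ per step. Hence $t^*\ge(\bar H-1)(1+\epsilon/2)$, and (15) follows. ∎

Let $K^\star$ be the least number of plans that suffices, on every $(\epsilon,L,\bar H)$-instance of dimension $n$, to guarantee entry into $\mathcal X_S$ by time $2\bar H-2$. This is the deadline in the convergence proof of [1]. Define $K^\star_{\rm sym}$ in the same way for symmetric triggers.

**Corollary 1.** Fix $n\ge2$. Let $\epsilon\to0$ and $\log\bar H/\log(1/\epsilon)\to\infty$, with $L\ge1$ and $\epsilon L^{\bar H-1}\le1/160$. Then

$$K^\star=(1+o(1))\,\frac{n-1}n\,\frac{\log\bar H}{\log(1/\epsilon)},\qquad K^\star_{\rm sym}=(1+o(1))\,\frac{\log\bar H}{\log(1/\epsilon)}.$$

*Proof.* The upper bounds follow from Theorem 1 and (10), because $3\bar H/2\le2\bar H-2$ for $\bar H\ge4$. The lower bounds follow from Theorem 2, because an instance with $L=1$ is also an instance for every larger $L$. ∎

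In the plane, the best trigger therefore needs asymptotically half as many updates as the best symmetric trigger.

### D. Necessity of the small-uncertainty condition

**Theorem 3.** Fix $\alpha_i,b_i,\Lambda_i$ with $n_u=n$ and $\rho>1$, and put $L=\sqrt\rho$. There is $\epsilon_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $\epsilon L^{\bar H-1}\ge3$. At every sufficiently large scale $\kappa$, there are an $(\epsilon,L,\bar H)$-instance with $\hat f=f$ and a constant disturbance such that, for every input sequence:

1. the state never enters $\mathcal X_S$;
2. from some time on, the OCP is infeasible for every horizon.

*Proof.* Use the weights of Lemma 1 and the choices (16), so that $\sigma_i=\delta v_i$. Take $\epsilon_0\le1/6$. Then $\delta L^{\bar H-1}>2$, so we can choose $\theta\in(0,1)$ such that $a=\theta L$ satisfies $a>1$ and $\delta a^{\bar H-1}\ge2$. Define

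$$A_{ij}=\frac{\theta M_{ij}v_j}{Lv_i},\qquad B=\mathrm{diag}\Big(\alpha_ib_i\sqrt{(1-\theta^2)/\lambda_{i,n+i}}\Big).$$

The matrix $A$ is positive and $Av=av$, so its induced norm is $a$. Moreover, $\sum_j\lambda_{i,j}A_{ij}^2=\theta^2\alpha_i^2b_i^2$. Thus Lemma 3 applies to the rows of $[\,A\ \ B\,]$.

Set $\mathcal U=\{u:\|Bu\|\le a\}$, $C(p)=-B^{-1}Ap$ and $\gamma_i=d_i(0,\delta v)$. The limiting training inputs have $\|Bu\|\le\delta\max_ib_i^2/4$. The kernel balls of radius $\gamma_i$ around $0$ are the ellipsoids $|y|_{\Lambda_{x,i}^{-1}}\le\delta|v|_{\Lambda_{x,i}^{-1}}$, which do not depend on $\kappa$. For small $\epsilon_0$ and large $\kappa$, the training inputs are therefore admissible, and these ellipsoids lie in $\mathcal B(\gamma)$. Since $f(p,C(p))\to0$ uniformly on $\mathcal X_S$, Assumption 2 holds for large $\kappa$.

Define

$$\omega_j=\max\Big\{0,\ \frac{a-a^j\delta/2}{a-1}\Big\},\qquad x(0)=\omega_0v.$$

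Note that $\omega_0>1$. The inputs given by $Bu_j=-a\min\{1,\omega_j\}v$ move the linear system $x^+=Ax+Bu$ along the states $\omega_jv$, and $\omega_{\bar H}=0$. By part 2 of Lemma 3, the initial OCP is feasible for large $\kappa$.

Let $\mu(x)=\min_ix_i/v_i$ and $\bar\omega=(a+1)/(a-1)>\omega_0$. If $\mu(x)>0$ and $u\in\mathcal U$, positivity of $A$ gives

$$\mu(Ax+Bu)\ge\max\{a\mu(x),\,c_0\|x\|\}-a,\qquad c_0=\min_{i,j}A_{ij}v_j/v_i>0.$$

We transfer this estimate to $f$. Since $|f_i|\le\kappa\alpha_ib_i$, all actual and predicted states lie in $\mathcal B(c\kappa)$, with $c$ independent of large $\kappa$. On this set, (12) and $\sinh(y)/y\ge1$ show that

$$f_i(x,u)=\chi_i(x,u)\,(Ax+Bu)_i,\qquad\chi_i\ge c_1>0,$$

with $c_1$ also independent of large $\kappa$. Choose $R$ with $c_1(c_0R-a)\ge\bar\omega$. Then take $\kappa$ so large that $\|f(x,u)-Ax-Bu\|\le\delta/4$ on $\mathcal B(R)\times\mathcal U$. Treating $\|x\|\ge R$ and $\|x\|\le R$ separately, we obtain

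$$\mu(f(x,u))\ge\min\{\bar\omega,\ a\mu(x)-a-\delta/4\}\tag{18}$$

for all $u\in\mathcal U$ and all $x\in\mathcal B(c\kappa)$ with $\mu(x)>0$.

Let $w\equiv\delta v$. If $\mu(x(t))\ge\omega_0$, then (18) gives

$$\mu(x(t+1))\ge\min\{\bar\omega,\ \mu(x(t))+\delta/4\}.$$

Hence $\mu(x(t))\ge\omega_0>1$ for all $t$, which proves 1). Also, $\mu(x(t))\ge\bar\omega$ from some time on. By (18), every predicted trajectory from such a state keeps $\mu\ge\bar\omega$, which proves 2). ∎

**Remark 1.** Take $\alpha_i=b_i=1$ and $\Lambda_i=I$. Then $\rho=n$, and Assumption 3 holds for large $\kappa$. Lemma 4 and Theorem 1 of [1] together assert that, under Assumptions 1–3, an initially feasible OCP remains feasible at every update. Theorem 3 contradicts this for every $n\ge2$, and no other trigger or horizon rule can repair the assertion.

The proof of [1, Lemma 4] relies on the positivity of a function $h_i$. For these hyperparameters,

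$$h_i(t\mathbf 1)=t^2+2e^{-nt^2/2}-2=(1-n)t^2+O(t^4),$$

which is negative for small $t>0$. Theorem 2 of [1] has an additional hypothesis that presupposes the existence of its thresholds. Our example does not contradict it when it is read in that conditional way.

## VII. Conclusion

Under the condition $\epsilon L^{\bar H-1}\le1/160$, we determined the leading term of the worst-case number of updates needed to reach the terminal set, for small $\epsilon$ and long horizons. Shrinking the horizon geometrically reduces the count from linear to logarithmic. Sweeping, combined with a trigger on proximity to the terminal set, multiplies it by a further factor $(n-1)/n$, and no deterministic controller does asymptotically better. The condition on $\epsilon$ cannot be relaxed by more than a constant factor.

The constants have not been optimized, so the gain from sweeping should be read as an asymptotic limit. Our bounds concern updates and arrival time. They do not address the accumulated stage cost or state constraints along the trajectory.

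## Appendix

### A. Proof of Lemma 1

The positive eigenvector exists by the Perron–Frobenius theorem. The reproducing property and $1-e^{-y}\le y$ give

$$|f_i(x,u)-f_i(x',u)|\le b_id_i(x,x')\le\alpha_ib_i|x-x'|_{\Lambda_{x,i}^{-1}}\le\Big(\sum_jM_{ij}v_j^2\Big)^{1/2}\|x-x'\|.$$

The last expression equals $\sqrt\rho\,v_i\|x-x'\|$. ∎

### B. Proof of Lemma 2

By induction, it suffices to find $u$ with $\hat f(y,u)\in\mathcal X_{m-1}$. If $m=1$, then $y\in\mathcal X_S$, and $u=C(y)$ works by Assumption 2.

If $m\ge2$, write $y=q+e$ with $q\in\mathcal X_f$ and $\|e\|\le ms$. The point $p=q+2e/m$ lies in $\mathcal X_S$, and $\|y-p\|\le(m-2)s$. For $u=C(p)$, we have $f(p,u)\in\mathcal X_f$ and

$$\|\hat f(y,u)-f(p,u)\|\le\delta+L(m-2)s\le\frac s2+(m-2)s+\frac s2=(m-1)s.\qquad∎$$

### C. Proof of Lemma 3

All kernels in this proof are at scale $\kappa$. For large $\kappa$, define $\tau_i>0$ and $z_i$ by

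$$8\kappa^2\alpha_i^2\big(1-e^{-2\tau_i^2}\big)=b_i^2\sigma_i^2,\qquad z_i=\frac{\kappa\tau_i}{\alpha_ib_i}\Lambda_ig_i.$$

Then $|z_i|_{(\kappa^2\Lambda_i)^{-1}}=\tau_i$. Expanding the exponents gives

$$\frac2{\sigma_i}\big(\mathsf k_i(z,z_i)-\mathsf k_i(z,-z_i)\big)=\kappa F_i^{\tau_i}(z/\kappa)=f_i(z).$$

The squared RKHS norm of the left side is $8\kappa^2\alpha_i^2(1-e^{-2\tau_i^2})/\sigma_i^2=b_i^2$.

As training inputs, use each of $\pm z_1,\dots,\pm z_n$ twice. For output $i$, define a sign vector $\pi_i\in\{-1,1\}^{4n}$ as follows. Both copies of $z_i$ receive $+1$, both copies of $-z_i$ receive $-1$, and the two copies of every other point receive opposite signs. Then $f_i$ is the kernel expansion with coefficient vector $\pi_i/\sigma_i$.

Choose the noise vector of output $i$ to be $\sigma_i\pi_i$. This is admissible because $\mathcal W$ is a box, and it gives

$$Y_i=(\mathbf K_i+\sigma_i^2I)\pi_i/\sigma_i.$$

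Thus $\hat f_i=f_i$. Moreover,

$$Y_i^\top(\mathbf K_i+\sigma_i^2I)^{-1}Y_i=\pi_i^\top\mathbf K_i\pi_i/\sigma_i^2+N=b_i^2+N,$$

so $\beta_i=0$.

Part 1 follows from $\kappa\tau_i\to b_i\sigma_i/(4\alpha_i)$, and part 2 follows from (12). For part 3, the gradients converge locally uniformly. For $\tau\le1$, they are all bounded by $c(1+|\zeta|^2)e^{c|\zeta|-|\zeta|^2/c}$, where $|\zeta|$ is the Euclidean norm and $c$ is a constant. This bound vanishes at infinity, so the convergence is uniform. ∎

### D. Proof of Lemma 4

Put

$$j_0=\lfloor D/4\rfloor\ge D/8,\qquad R=\nu j_0/2,\qquad r=R\,\nu^{1/(n-1)}/8.$$

Then $\nu D/16\le R\le D/16$ and $r\le R$. By repeating the last point, we may assume that $J\ge j_0$. If $j\le j_0$ and $\|e\|\le\nu j$, then

$$\|p_j\pm e\|\ge D-2j\ge D/2.\tag{19}$$

Define the closed sets

$$\mathcal E_j=\{e:\ \|e\|\ge R/2,\ \|p_j+e\|\ge r,\ \|p_j-e\|\ge r\}$$

and the compact sets

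$$\mathcal A_{j_0}=\{e:R/2\le\|e\|\le2R\},\qquad\mathcal A_{j+1}=(\mathcal A_j\oplus\mathcal B(\nu))\cap\mathcal E_{j+1}.$$

By (19), $\mathcal A_{j_0}\subseteq\mathcal E_{j_0}$. We claim that $\mathrm{vol}\,\mathcal A_j\ge R^n$ for all $j_0\le j\le J$. This holds for $j=j_0$, where the volume is $(2^n-2^{-n})R^n$.

Suppose that it holds for $j$. By (2),

$$\mathrm{vol}(\mathcal A_j\oplus\mathcal B(\nu))\ge R^n+n\nu R^{n-1}.$$

Since $\mathcal A_j\subseteq\mathcal E_j$ and $3/2+\nu\le2$, every point removed by the intersection with $\mathcal E_{j+1}$ lies in one of the three shells

$$R/2-\nu\le\|e\|<R/2,\qquad r-2\le\|p_{j+1}\pm e\|<r.$$

A shell with outer radius $h$ and width $d$ has volume at most $ndh^{n-1}$, also when $d>h$. The removed volume is therefore at most

$$n\nu(R/2)^{n-1}+4nr^{n-1}=n\nu R^{n-1}\Big(\frac1{2^{n-1}}+\frac4{8^{n-1}}\Big)\le n\nu R^{n-1}.$$

This proves the claim.

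In particular, $\mathcal A_J$ is nonempty. Tracing one of its points backwards gives $e_j\in\mathcal A_j$ for $j_0\le j\le J$, with steps of norm at most $\nu$. For $j<j_0$, put $e_j=(j/j_0)e_{j_0}$. These steps also have norm at most $\nu$, because $\|e_{j_0}\|\le2R=\nu j_0$.

For $j\le j_0$, both bounds of the lemma follow from (19). For $j\ge j_0$,

$$\min_\pm\|p_j\pm e_j\|\ge r\ge\frac{\nu^{n/(n-1)}D}{128},\qquad\max_\pm\|p_j\pm e_j\|\ge\|e_j\|\ge\frac R2\ge\frac{\nu D}{32}.\qquad∎$$

## References

[1] Y. Onoue, K. Hashimoto, and A. Wachi, "Learning-based event-triggered MPC with Gaussian processes under terminal constraints," arXiv:2110.12214.

[2] K. Hashimoto, S. Adachi, and D. V. Dimarogonas, "Event-triggered intermittent sampling for nonlinear model predictive control," *Automatica*, vol. 81, 2017.

[3] A. A. Melikyan, "On minimal observations in a game of encounter," *Journal of Applied Mathematics and Mechanics*, vol. 37, 1973.

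[4] S. A. Aleem, C. Nowzari, and G. J. Pappas, "Self-triggered pursuit of a single evader with uncertain information," arXiv:1512.06184.

[5] D. Maity, "Optimal intermittent sensing for pursuit-evasion games," arXiv:2303.15598.

[6] D. Maity, A. Von Moll, D. Shishika, and M. Dorothy, "Optimal evasion from a sensing-limited pursuer," arXiv:2401.12848.

[7] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with sweeping agents," arXiv:1905.04006.

[8] F. Berger, A. Gilbers, A. Grüne, and R. Klein, "How many lions are needed to clear a grid?" *Algorithms*, vol. 2, no. 3, pp. 1069–1086, 2009.

[9] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conference on Decision and Control*, 2002.

[10] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033.

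[11] H. J. van Waarde and R. Sepulchre, "Kernel-based models for system analysis," arXiv:2110.11735.

[12] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," *Automatica*, vol. 146, 2022.

[13] R. J. Gardner, "The Brunn–Minkowski inequality," *Bulletin of the American Mathematical Society*, vol. 39, pp. 355–405, 2002.
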